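# The optimal order of oblivious random sampling in linear spaces of signals with bounded derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Tao proved that sufficiently many random points form a stable set of sampling for the class

$$H_{\gamma,\Omega}=\{f\in C(\overline\Omega):\|Df\|_{L_\infty(\Omega)}\le\gamma\|f\|_{L_\infty(\Omega)}\},\qquad \Omega=(0,1)^d.$$

We determine how many points are needed when the signals lie in a linear space $V\subset H_{\gamma,\Omega}$ that is fixed in advance but unknown to the sampler.

Let $1\le p<\infty$ and $0<\varepsilon,\delta\le1/2$. Assume that $\gamma$ is large in terms of $d,p,\varepsilon$ and that $\ln(\gamma/\delta)\le\gamma^d$. The least number of weighted random points that preserve the $L_p$ norm on each such $V$, with distortion $\varepsilon$ and failure probability $\delta$, is

$$\gamma^d\left(\frac{\ln(\gamma/\delta)}{\varepsilon^{\max\{p,2\}}}\right)^{d/(d+p)}$$

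up to constants depending only on $d$ and $p$. The lower bound holds for every joint distribution of points and weights, and jittered sampling with equal weights attains it. For fixed $\varepsilon$ and $\delta$, this order lies strictly between the dimension bound $\gamma^d$ and the order $\gamma^d\ln\gamma$ required by i.i.d. points.

**MSC:** 94A20; 41A17; 60E15; 62D05

**Keywords:** Sampling inequalities; Bernstein inequality; Jittered sampling; Covering number; Lower bounds

## 1 Introduction

Sampling locations often have to be chosen before a precise model of the signal is available. All that may be known is a bound on how quickly the signal varies. Yang and Tao [1] expressed such a bound through the class

$$H_{\gamma,\Omega}:=\{f\in C(\overline\Omega):\|Df\|_{L_\infty(\Omega)}\le\gamma\|f\|_{L_\infty(\Omega)}\},\tag{1.1}$$

where $\Omega=(0,1)^d$ and $|Df|=\sum_i|\partial f/\partial x_i|$. This class is not linear, but it contains many linear signal models. Examples are the trigonometric polynomials of degree at most $\gamma/(2\pi d)$ in each variable, and the tensor-product cubic splines on a uniform partition of $\Omega$ with mesh size at least $C_d/\gamma$. Let $\mathcal V_\gamma$ denote the family of all linear spaces contained in $H_{\gamma,\Omega}$.

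For $1\le p<\infty$, stability of sampling at points $x_j$ with weights $\omega_j$ is expressed by the inequalities

$$(1-\varepsilon)\|f\|_{L_p(\Omega)}^p\le\sum_{j=1}^n\omega_j|f(x_j)|^p\le(1+\varepsilon)\|f\|_{L_p(\Omega)}^p\qquad\forall f\in V.\tag{1.2}$$

For i.i.d. uniform points and $\omega_j=1/n$, Theorem 3.3 of [1] gives (1.2) on the whole of $H_{\gamma,\Omega}$, with high probability, for $n$ of order $\gamma^{d^2+3d}\varepsilon^{-d-2}$.

Random sampling has been studied for bandlimited functions by Bass and Gröchenig [2] and for shift-invariant spaces by Führ and Xian [3]. General linear spaces are the subject of sampling discretization theory [4]. Every $V\in\mathcal V_\gamma$ has dimension $O(\gamma^d)$ and satisfies the Nikolskii inequality $\|f\|_{L_\infty}^p\le C\gamma^d\|f\|_{L_p}^p$ (Lemma 2.1). Hence, for fixed $\varepsilon$, $O(\gamma^d\ln\gamma)$ i.i.d. points suffice by Cohen, Davenport and Leviatan [5] when $p=2$, and by Dai, Kosov and Murasko [6, Corollary 1.3] when $p>2$. The range $p<2$ is studied in [7]. For i.i.d. points the logarithm is necessary, by the coupon collector argument applied to the span of $\lfloor\gamma/2\rfloor^d$ disjoint tent functions.

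The logarithm can be avoided when more is known about $V$. For $p=2$, there are $O(\varepsilon^{-2}\dim V)$ weighted points, chosen with knowledge of $V$, that satisfy (1.2); see [8, 9]. Shimizu, Cheng, Musco and Weare [10] showed that spatially balanced random points remove the logarithm in univariate polynomial regression, although their bound for general spaces retains it.

We ask what the best random sampling scheme can achieve from the derivative bound alone. A *random design* of size $n$ is a random element $(x_j,\omega_j)_{j=1}^n$ of $(\Omega\times\mathbb R)^n$ with an arbitrary distribution. Let $n_p(\gamma,\varepsilon,\delta)$ be the least size of a random design such that, for each $V\in\mathcal V_\gamma$, the inequalities (1.2) hold with probability at least $1-\delta$. The distribution may not depend on $V$, but the exceptional event may. Thus the design is oblivious in the sense used for subspace embeddings [11]. This requirement is weaker than that of [1], where one sample serves the whole class.

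Our main result, Theorem 4.3, is

$$n_p(\gamma,\varepsilon,\delta)\asymp\gamma^d\left(\frac{\ln(\gamma/\delta)}{\varepsilon^{\max\{p,2\}}}\right)^{d/(d+p)}\tag{1.3}$$

for $0<\varepsilon,\delta\le1/2$, $\gamma\ge\gamma_0(d,p,\varepsilon)$ and $\ln(\gamma/\delta)\le\gamma^d$. So one random design improves on the order $\gamma^d\ln\gamma$ for every $V\in\mathcal V_\gamma$, and none reaches the order $\gamma^d$.

The exponent has an informal explanation. Dilate $\Omega$ by $\gamma$, so that $n$ points have spacing $h=\gamma n^{-1/d}$. A function containing a tent of height one may also contain $M$ tents of width $h$, which contribute about $Mh^{d+p}$ to the $p$th power of its norm. A random pattern of these small tents avoids the sample with probability at least $2^{-M}$, and nearly $\gamma^d$ independent patterns fit into one linear space. Hence about $\ln\gamma$ tents can be hidden, which forces $h^{d+p}\ln\gamma\lesssim1$.

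The lower bound makes this precise using the averaging argument of Bakhvalov [12]. The upper bound uses symmetrization by a second sample [13] and a level-set decomposition in the spirit of Bourgain, Lindenstrauss and Milman [14] and Haviv and Regev [15]. We take level sets of the *differences* between the two samples, and on each level set we apply a covering estimate that contains no logarithm of the dimension.

Section 2 proves the covering estimates. Section 3 treats jittered sampling and noisy data. Section 4.1 constructs the extremal spaces, Section 4.2 proves the lower bounds and (1.3), and Section 5 lists remaining questions.

## 2 Preliminaries

All functions are real-valued. We write $\|f\|_p$ for the norm of $L_p(\Omega)$, $\|a\|_{\ell_p}$ for the norm of a vector, and $|x|$ for the maximum norm on $\mathbb R^d$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $p$. Throughout, $\gamma\ge1$, $0<\delta\le1/2$, and

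$$q:=\max\{p,2\},\qquad \Lambda:=\ln(\gamma/\delta),\qquad N:=\lceil2\gamma\rceil^d.$$

Since $\Omega$ is convex, every $f\in H_{\gamma,\Omega}$ satisfies

$$|f(x)-f(y)|\le\gamma\|f\|_\infty|x-y|.\tag{2.1}$$

The next lemma is the only place in the proof of the sampling inequalities where the linearity of $V$ is essential.

**Lemma 2.1** *For $V\in\mathcal V_\gamma$ there is a linear map $A:V\to\mathbb R^N$ such that*

$$\|f\|_\infty\le\|Af\|_{\ell_\infty},\qquad \|Af\|_{\ell_p}^p\le2^pN\|f\|_p^p.\tag{2.2}$$

*Every linear functional on $V$ bounded in modulus by $h\|f\|_\infty$ has the form $f\mapsto\langle w,Af\rangle$ with $\|w\|_{\ell_1}\le h$.*

*Proof* Divide $\Omega$ into $N$ congruent cubes, and let $(Af)_i$ be twice the mean of $f$ on the $i$th cube. By (2.1),

$$\|f\|_\infty\le\tfrac12\|Af\|_{\ell_\infty}+\tfrac12\|f\|_\infty.$$

This gives the first inequality, and Jensen's inequality gives the second. In particular, $A$ is injective. The last assertion is the Hahn–Banach theorem for the subspace $A(V)$ of $\ell_\infty^N$. □

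Fix $V$ and $A$. For $b\in\mathbb Z^N$, let

$$\beta(b):=\sum_{i=1}^N\#\{l\in\mathbb Z_{\ge0}:|b_i|\ge2^l\}$$

be the total number of binary digits of its coordinates. For $r\ge1$, exactly $2^r$ integers have $r$ digits. For $a\in\mathbb R^N$ and $t>0$, let $[a]_t\in\mathbb Z^N$ be obtained by rounding each coordinate of $a/t$ toward zero. We put $\beta_t(f):=\beta([Af]_t)$.

**Lemma 2.2** *For $f\in V$, $t>0$ and every integer $L\ge0$,*

$$\sum_{k\ge0}(2^{-k}t)^p\,\beta_{2^{-k}t}(f)\le4\|Af\|_{\ell_p}^p,\tag{2.3}$$

$$\#\{b\in\mathbb Z^N:\beta(b)\le L\}\le e(4N)^L.\tag{2.4}$$

*Proof* Let $a=Af$. For fixed $i$ and $l$, the sum of $(2^{-k}t)^p$ over those $k$ with $|a_i|\ge2^l2^{-k}t$ is at most $2\cdot2^{-lp}|a_i|^p$. Summing over $l\ge0$ and $i$ gives (2.3). The bound (2.4) follows from

$$\sum_{b\in\mathbb Z^N}(4N)^{-\beta(b)}=\Big(1+\sum_{r\ge1}(2N)^{-r}\Big)^N\le e.\qquad\square$$

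The base $4N$ in (2.4) can be replaced by a constant if we only need approximation on average over a prescribed set of points.

**Proposition 2.3** *Let $y_1,\dots,y_m\in\Omega$, let $t>0$, and let $L\ge0$ be an integer. The set*

$$\{(f(y_j))_{j=1}^m: f\in V,\ \beta_t(f)\le L\}$$

*can be covered by at most $(2^{p+2}e)^L$ closed balls of radius $2tm^{1/p}$ in $\ell_p^m$.*

*Proof* By scaling, assume $t=1$. If $L=0$, then $\|f\|_\infty\le1$ and one ball suffices. Let $L\ge1$. Lemma 2.1 provides an $m\times N$ matrix $U$, with rows of $\ell_1$ norm at most one, such that $(f(y_j))_j=UAf$. Put

$$\pi_i:=\frac1m\sum_{j=1}^m|U_{ji}|,\qquad\text{so that}\qquad\sum_i\pi_i\le1.$$

Write $b=[Af]_1=b'+b''$, where $b'$ keeps the coordinates with $L\pi_i|b_i|^p>1$ and $b''$ keeps the others. The vector $b$ has at most $L$ nonzero coordinates. Hence, by Hölder's inequality in each row,

$$\|Ub''\|_{\ell_p}^p\le\sum_{j,i}|U_{ji}||b_i''|^p=m\sum_i\pi_i|b_i''|^p\le m.$$

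Also $\|U(Af-b)\|_{\ell_p}\le m^{1/p}$. Therefore $\|UAf-Ub'\|_{\ell_p}\le2m^{1/p}$.

It remains to count the set $\mathcal B$ of possible vectors $b'$. Each has $\beta(b')\le L$, and a coordinate $b_i'$ with $r\ge1$ digits satisfies $1<L\pi_i2^{rp}$. With $\zeta=2^{-p-2}$, it follows that

$$\zeta^L\,\#\mathcal B\le\sum_{b'\in\mathcal B}\zeta^{\beta(b')}\le\prod_{i=1}^N\Big(1+\sum_{r\ge1}2^r\zeta^rL\pi_i2^{rp}\Big)=\prod_{i=1}^N(1+L\pi_i)\le e^L.\qquad\square$$

## 3 Stability of jittered sampling

For $n=m^d$, a *jittered sample* is obtained by dividing $\Omega$ into $n$ cubes of side $1/m$ and choosing one uniform point in each, independently. We shall compare two such samples by exchanging their points at random. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs.

**Lemma 3.1** ([16]) *For $y\in\mathbb R^n$ and $\lambda>0$,*

$$\operatorname{Prob}\big(|\langle\sigma,y\rangle|>\sqrt{2\lambda}\,\|y\|_{\ell_2}\big)\le2e^{-\lambda}.$$

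The point of the next lemma is that the logarithm is multiplied by $h^p$.

**Lemma 3.2** *Let $V\in\mathcal V_\gamma$, $h>0$ and $0<\eta\le1$. Suppose that $x_j,x_j'\in\Omega$ satisfy*

$$|f(x_j)-f(x_j')|\le h\|f\|_\infty\qquad(f\in V,\ 1\le j\le n).$$

*With probability at least $1-\delta$, every $f\in V$ satisfies*

$$\begin{aligned}\Big|\sum_j\sigma_j\big(|f(x_j)|^p-|f(x_j')|^p\big)\Big|\le{}&C\eta\sum_j\big(|f(x_j)|^p+|f(x_j')|^p\big)\\&+C\eta^{1-q}\big(h^p\ln(N/\delta)+\eta^{-p}\big)\|Af\|_{\ell_p}^p.\end{aligned}$$

*Proof* By homogeneity, assume that $a=Af$ has $\|a\|_{\ell_p}=1$. Write

$$u_j=f(x_j),\quad v_j=f(x_j'),\quad r_j=\max\{|u_j|,|v_j|\},\quad\Phi_j=|u_j|^p-|v_j|^p.$$

By Lemma 2.1, $u_j-v_j=\langle w_j,a\rangle$, where $w_j$ does not depend on $f$ and $\|w_j\|_{\ell_1}\le h$.

*Step 1: level sets of the differences.* For $k\ge0$, put $s_k=2^{-k}h$ and $a^{(k)}=2^{-k}[a]_{2^{-k}}$. Then $|\langle w_j,a-a^{(k)}\rangle|\le s_k$. Let $J_k$ be the set of $j$ for which $k$ is the least nonnegative integer with

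$$|\langle w_j,a^{(k)}\rangle|>2s_k.$$

These sets are disjoint, and their union contains every $j$ with $u_j\ne v_j$. Since $\|a^{(0)}\|_{\ell_\infty}\le1$, the set $J_0$ is empty. Using the definition at levels $k$ and $k-1$, we get

$$s_k<|u_j-v_j|\le6s_k\qquad(j\in J_k).\tag{3.1}$$

The integer vector $[a]_{2^{-k}}$ determines $a^{(0)},\dots,a^{(k)}$, and hence $J_k$. By (2.4), the functions with $\beta_{2^{-k}}(f)=L$ produce at most $e(4N)^L$ different sets $J_k$.

*Step 2: truncation.* Fix $k\ge1$ with $J=J_k\ne\emptyset$. Put $s=s_k$ and $E_k=\sum_{j\in J}r_j^p$. By (3.1) and the mean value theorem,

$$r_j>s/2,\qquad|\Phi_j|\le6ps\,r_j^{p-1}\qquad(j\in J).$$

In particular, $s^p\,\#J\le2^pE_k$. Let $T=6p\eta^{1-p}s^p$, and let $\psi_j$ be the point of $[-T,T]$ nearest to $\Phi_j$.

If $r_j\le s/\eta$, then $\psi_j=\Phi_j$. Otherwise $|\Phi_j-\psi_j|\le|\Phi_j|\le6p\eta r_j^p$. Moreover, $\bar r_j=\min\{r_j,s/\eta\}$ lies in $[s/2,s/\eta]$, and $|\psi_j|\le6ps\,\bar r_j^{\,p-1}$. Since $\bar r_j^{\,p-2}\le C\eta^{2-q}s^{p-2}$, we obtain

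$$\sum_{j\in J}|\Phi_j-\psi_j|\le C\eta E_k,\qquad\sum_{j\in J}\psi_j^2\le C\eta^{2-q}s^pE_k.\tag{3.2}$$

*Step 3: approximation on a level set.* Let $L'=\beta_{\eta s}(f)$. Apply Proposition 2.3 with $t=\eta s$ to the points $x_j,x_j'$, $j\in J$, fixing one covering for each triple $(k,J,L')$. The vector $y=(u_j,v_j)_{j\in J}$ is close to one of the centres $\tilde y=(\tilde u_j,\tilde v_j)_{j\in J}$:

$$\|y-\tilde y\|_{\ell_p}\le2\eta s(2\,\#J)^{1/p}\le8\eta E_k^{1/p}.$$

Let $\tilde\psi_j$ be the point of $[-T,T]$ nearest to $|\tilde u_j|^p-|\tilde v_j|^p$. Truncation is 1-Lipschitz and $\|y\|_{\ell_p}^p\le2E_k$, so Hölder's inequality gives

$$\sum_{j\in J}|\psi_j-\tilde\psi_j|\le p\|y-\tilde y\|_{\ell_p}\big(\|y\|_{\ell_p}+\|y-\tilde y\|_{\ell_p}\big)^{p-1}\le C\eta E_k.$$

Each term on the left is at most $2T$. The sum of their squares is therefore at most $C\eta^{2-p}s^pE_k\le C\eta^{2-q}s^pE_k$. Together with (3.2), this yields

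$$\sum_{j\in J}|\Phi_j-\tilde\psi_j|\le C\eta E_k,\qquad\sum_{j\in J}\tilde\psi_j^2\le C\eta^{2-q}s^pE_k.\tag{3.3}$$

*Step 4: the union bound.* Extend $\tilde\psi$ by zero outside $J$. It belongs to a family of vectors that is indexed by $(k,L,L')$, does not otherwise depend on $f$, and has at most $e(4N)^L(2^{p+2}e)^{L'}$ members. Define $\lambda=\lambda(k,L,L')$ by

$$2e^{-\lambda}\cdot e(4N)^L(2^{p+2}e)^{L'}=\delta\,2^{-k-L-L'-2}.$$

Then $\lambda\le C(L\ln N+L'+k+\ln(1/\delta))$. Sum the probabilities in Lemma 3.1 over $k\ge1$ and $L,L'\ge0$. With probability at least $1-\delta$, every member of every family satisfies $|\langle\sigma,\tilde\psi\rangle|\le\sqrt{2\lambda}\,\|\tilde\psi\|_{\ell_2}$.

On this event, (3.3) and the arithmetic–geometric mean inequality give, for all $f$ and $k$,

$$\Big|\sum_{j\in J_k}\sigma_j\Phi_j\Big|\le C\eta E_k+C\eta^{1-q}s_k^p\Big(\beta_{2^{-k}}(f)\ln N+\beta_{\eta s_k}(f)+k+\ln\frac1\delta\Big).$$

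By (2.3),

$$\sum_ks_k^p\beta_{2^{-k}}(f)\le4h^p,\qquad\sum_ks_k^p\beta_{\eta s_k}(f)\le4\eta^{-p}.$$

Also $\sum_{k\ge1}s_k^p(k+\ln(1/\delta))\le h^p(2+\ln(1/\delta))$ and $\sum_kE_k\le\sum_jr_j^p$. Summing over $k$ completes the proof. □

**Theorem 3.3** *Let $\gamma\ge1$, $V\in\mathcal V_\gamma$ and $0<\varepsilon,\delta\le1/2$. A jittered sample of size*

$$n\ge C\gamma^d\Big(\big(\varepsilon^{-q}\Lambda\big)^{d/(d+p)}+\varepsilon^{-p-q}\Big)\tag{3.4}$$

*satisfies (1.2), with $\omega_j=1/n$, with probability at least $1-\delta$.*

*Proof* Let $(x_j')$ be an independent copy of $(x_j)$, with $x_j$ and $x_j'$ in the same cube. Put

$$S(f)=\frac1n\sum_j|f(x_j)|^p,\qquad S'(f)=\frac1n\sum_j|f(x_j')|^p.$$

By (2.1), the hypothesis of Lemma 3.2 holds with $h=\gamma n^{-1/d}$. Apply that lemma conditionally on the points, with $\delta/2$ in place of $\delta$. Choose $\eta=c\varepsilon$ so that its first coefficient $C\eta$ is at most $\varepsilon/10$. After division by $n$, its last term is, by (2.2), at most

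$$C\varepsilon^{1-q}\big(h^{d+p}\Lambda+h^d\varepsilon^{-p}\big)\|f\|_p^p.$$

This is at most $\frac\varepsilon{10}\|f\|_p^p$ if the constant in (3.4) is large enough.

Exchanging $x_j$ and $x_j'$ whenever $\sigma_j=-1$ preserves the joint distribution of the points. Consequently, with probability at least $1-\delta/2$,

$$|S(f)-S'(f)|\le\frac\varepsilon{10}\big(S(f)+S'(f)+\|f\|_p^p\big)\qquad\forall f\in V.\tag{3.5}$$

Now fix a realization of $(x_j)$ for which (1.2) fails. Choose $f\in V$ with $\|f\|_p=1$ and $|S(f)-1|>\varepsilon$. We have $\mathbb ES'(f)=1$ and, by (2.2) and (3.4),

$$\operatorname{Var}S'(f)\le\frac1n\int_\Omega|f|^{2p}\le\frac{2^pN}n\le\frac{\varepsilon^2}8.$$

Thus $|S'(f)-1|\le\varepsilon/2$ with probability at least $1/2$. In that case $\Delta=|S(f)-S'(f)|$ exceeds $\varepsilon/2$, while the right side of (3.5) is at most $\frac\varepsilon{10}(\frac72+\Delta)<\Delta$. So (3.5) fails. By Fubini's theorem, the probability that (1.2) fails is at most twice the probability that (3.5) fails. □

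For noisy data, call a map $\mathcal R:\mathbb R^n\to L_p(\Omega)$ a *$K$-stable reconstruction* on $V$ if

$$\big\|f-\mathcal R\big((f(x_j)+z_j)_{j=1}^n\big)\big\|_p\le K\Big(\frac1n\sum_j|z_j|^p\Big)^{1/p}\qquad(f\in V,\ z\in\mathbb R^n).\tag{3.6}$$

The map may depend on $V$ and on the points.

**Corollary 3.4** *Let $V\in\mathcal V_\gamma$, and take a jittered sample of size $n\ge C\gamma^d\Lambda^{d/(d+p)}$. With probability at least $1-\delta$, minimizing $\sum_j|g(x_j)-y_j|^p$ over $g\in V$ is a 4-stable reconstruction from the data $(y_j)$.*

*Proof* Apply Theorem 3.3 with $\varepsilon=1/2$. If $f^*$ is a minimizer for $y_j=f(x_j)+z_j$, then the sample vector of $f-f^*$ has $\ell_p$ norm at most $2\|z\|_{\ell_p}$. The left inequality of (1.2) gives (3.6) with $K=2^{1+1/p}\le4$. □

## 4 Extremal spaces and lower bounds

### 4.1 Construction of the spaces

Fix $\theta>0$, assume $\Lambda\le\gamma^d$, and consider a random design of size

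$$n\le\gamma^d(\Lambda/\theta)^{d/(d+p)}=(\gamma/h)^d,\qquad\text{where }h:=(\theta/\Lambda)^{1/(d+p)}.\tag{4.1}$$

We dilate $\Omega$ and the sample by $\gamma$. On $(0,\gamma)^d$, the condition in (1.1) becomes $\|Df\|_\infty\le\|f\|_\infty$. Write $I(f)=\int_{(0,\gamma)^d}|f|^p$, so that the original norm is given by $\|f\|_p^p=\gamma^{-d}I(f)$.

The *tent* on an open cube with centre $y$ and side $\rho$ is $\tau(x)=(\rho/2-|x-y|)_+$. It satisfies

$$\|D\tau\|_\infty=1,\qquad\int\tau\asymp\rho^{d+1},\qquad\int\tau^p\asymp\rho^{d+p}.$$

Let $m$ be a positive integer, to be chosen later. Put $M=m^d$ and $R=mh/32$, and suppose that

$$R\ge4,\qquad(4R)^d\le\Lambda.\tag{4.2}$$

Then $4R\le\gamma$, so $(0,\gamma)^d$ contains

$$B=\lfloor\gamma/(4R)\rfloor^d\ge(\gamma/(8R))^d$$

disjoint translates of $(0,4R)^d$. We call them *blocks*. In the coordinates of one block, we use the following objects.

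- The cube $G=[R,2R]^d$ is divided into $M$ open *cells* of side $h/32$, with tents $\tau_1,\dots,\tau_M$.
- The *plateau* is $P(x)=\kappa\,(1-\operatorname{dist}(x,G))_+$, where $\kappa\in[0,1]$ will be chosen later.
- The cube $(3R,4R)^d$ contains $\nu=\lfloor R/4\rfloor^d$ disjoint open *slots* of side 4, and $(R/8)^d\le\nu\le\Lambda$. In each slot we fix two disjoint cubes of side 2. Their tents have height one.

A *label* of the block consists of a slot and a vector $\xi\in\{0,1\}^M$. Let $\phi,\phi'$ be the two tents in that slot, and put $g=\sum_i\xi_i\tau_i$. Define

$$f_+=\phi+\phi'+P+g,\qquad f_-=\phi-\phi'+P,\tag{4.3}$$

and extend these functions by zero outside the block. Every element of their span has the form

$$f=\alpha\phi+\alpha'\phi'+\alpha P+\tfrac12(\alpha+\alpha')g.$$

The plateau is constant on $G$, so at almost every point at most one of the four terms has nonzero gradient. Evaluating $f$ at the centres of $\phi$ and $\phi'$, we get

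$$\|Df\|_\infty\le\max\{|\alpha|,|\alpha'|\}\le\|f\|_\infty.$$

Given a label for every block, let $V$ be the span of all the resulting functions $f_\pm$. The blocks are disjoint, so the inequality $\|Df\|_\infty\le\|f\|_\infty$ holds throughout $V$. After undoing the dilation, $V\in\mathcal V_\gamma$.

Call a block *light* if it contains at most $2n/B$ sample points, counted with multiplicity. At least $B/2$ blocks are light. By (4.1),

$$\frac{2n}B\le2n\Big(\frac{8R}\gamma\Big)^d\le2\Big(\frac m4\Big)^d\le\frac M2.\tag{4.4}$$

Hence at least half the cells of a light block contain no sample point.

**Lemma 4.1** *Assume (4.2), and let $\gamma$ be large in terms of $d$. Suppose that blocks are declared bad by a measurable rule depending on the design and on the label of the block concerned. Suppose that, for every realization of the design, each light block is bad for at least a fraction $e^{-\Lambda/4}$ of its labels. Then the labels can be fixed so that some block is bad with probability at least $1-e^{-\sqrt{\gamma\delta}}$.*

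*Proof* Choose the labels uniformly, independently of each other and of the design. Given the design, the probability that no block is bad is at most $\exp(-Be^{-\Lambda/4}/2)$. Since $\Lambda\ge\ln\gamma$ is large,

$$\frac B2e^{-\Lambda/4}\ge\frac{\gamma^d}{2^{d+1}\Lambda}e^{-\Lambda/4}\ge\gamma e^{-\Lambda/2}=\sqrt{\gamma\delta}.$$

Now average over the design. One of the finitely many labellings does at least as well as the average. □

### 4.2 Lower bounds and consequences

**Theorem 4.2** *There are constants $c_0,C_0>0$, depending only on $d$ and $p$, with the following property. Let $\theta>0$, $\gamma\ge\gamma_0(d,p,\theta)$, $0<\delta\le1/2$ and $\Lambda\le\gamma^d$. Consider any random design whose size satisfies (4.1).*

(i) *There is $V\in\mathcal V_\gamma$ that, with probability at least $1-e^{-\sqrt{\gamma\delta}}$, contains functions $f_+,f_-$ such that $|f_+(x_j)|=|f_-(x_j)|$ for all $j$ and*

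$$\|f_-\|_p=1,\qquad\|f_+\|_p^p\ge1+c_0\max\{\theta,\theta^{1/p}\},\qquad\frac1n\sum_j|f_+(x_j)|^p\le C_0.$$

(ii) *If $\theta\le1$, there is $V\in\mathcal V_\gamma$ that, with probability at least $1-e^{-\sqrt{\gamma\delta}}$, contains a function $f$ such that*

$$\|f\|_p=1,\qquad\Big|\sum_j\omega_j|f(x_j)|^p-1\Big|\ge c_0\sqrt\theta.$$

*Proof* (i) In Section 4.1, take $m=\lfloor(\Lambda/4)^{1/d}\rfloor$ and $\kappa=R^{-d/p}$. Then

$$M\le\Lambda/4,\qquad Mh^{d+p}\asymp\theta,\qquad R^d\asymp\theta^{d/(d+p)}\Lambda^{p/(d+p)}.$$

Since $\Lambda\ge\ln\gamma$, condition (4.2) holds for $\gamma\ge\gamma_0(d,p,\theta)$.

Declare a light block bad if $\xi$ is the indicator of its empty cells and the chosen slot contains no more sample points than any other slot of the block. For large $\gamma$, the fraction of such labels is at least

$$2^{-M}/\nu\ge2^{-\Lambda/4}/\Lambda\ge e^{-\Lambda/4}.$$

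Thus Lemma 4.1 applies.

Consider the functions (4.3) in a bad block. The function $g$ vanishes at every sample point, and at most one of $\phi,\phi',P$ is nonzero at any point. Hence $|f_+(x_j)|=|f_-(x_j)|$ for all $j$. Since $I(P)\le\kappa^p(3R)^d=3^d$, we have $I(f_-)\asymp1$. Furthermore,

$$I(f_+)-I(f_-)=\int_G\big((\kappa+g)^p-\kappa^p\big)\ge\max\Big\{\int g^p,\ \kappa^{p-1}\int g\Big\}.$$

At least $M/2$ tents occur in $g$, and $R^d\asymp Mh^d$. Therefore

$$\int g^p\ge cMh^{d+p}\ge c\theta,\qquad\kappa^{p-1}\int g\ge cR^{d/p}h\ge c\theta^{1/p}.$$

By (4.4), the block contains at most $CnR^d/\gamma^d$ sample points. The chosen slot contains at most a fraction $1/\nu$ of them. It follows that

$$\sum_j|f_+(x_j)|^p\le\frac{CnR^d}{\gamma^d}\Big(\frac1\nu+\kappa^p\Big)\le\frac{Cn}{\gamma^d}.$$

Undoing the dilation and multiplying both functions by $(\gamma^d/I(f_-))^{1/p}$ proves (i).

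(ii) Take $m=\lceil(\Lambda/\theta)^{1/d}\rceil$ and $\kappa=0$. Then

$$M\ge\Lambda,\qquad M\asymp\Lambda/\theta=h^{-d-p},\qquad R^d\asymp(\Lambda/\theta)^{p/(d+p)},$$

so (4.2) again holds for large $\gamma$. The common value $\mu=I(\tau_i)$ satisfies $\mu\asymp1/M$. Hence $I(f_+)\asymp1$ for every label. Put

$$Z=\gamma^d\sum_j\omega_j|f_+(x_j)|^p-I(f_+).$$

Fix a realization of the design and a light block, and choose its label uniformly. Let $k=\lfloor\Lambda/12\rfloor$ and $r=\lfloor M/(2k)\rfloor$, so that $M/4\le kr\le M/2$. Select $k$ disjoint groups of $r$ empty cells. Condition on the slot and on the values $\xi_i$ for all other cells. The selected cells do not affect the sampled values, so

$$Z=Z_0+\frac\mu2\sum_{l=1}^kY_l.$$

Here $Z_0$ is fixed, and $Y_l$ is the sum of the independent uniform signs $1-2\xi_i$ over the $l$th group.

We have $\mathbb EY_l^2=r$ and $\mathbb EY_l^4\le3r^2$. By the Paley–Zygmund inequality and symmetry, each of the events $Y_l\ge\sqrt r/2$ and $Y_l\le-\sqrt r/2$ has probability at least $3/32>e^{-3}$. Use the first event for every $l$ if $Z_0\ge0$, and the second otherwise. With probability at least $e^{-3k}\ge e^{-\Lambda/4}$, we obtain

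$$|Z|\ge\frac{\mu k\sqrt r}4\ge c\sqrt{k/M}\ge c\sqrt\theta.$$

Declare the block bad when $|Z|\ge\mu k\sqrt r/4$, and apply Lemma 4.1. The relative sampling error of $f_+$ is $|Z|/I(f_+)$, which proves (ii). □

**Theorem 4.3** *Let $1\le p<\infty$ and $0<\varepsilon,\delta\le1/2$. If $\gamma\ge\gamma_0(d,p,\varepsilon)$ and $\Lambda=\ln(\gamma/\delta)\le\gamma^d$, then*

$$c\,\gamma^d\big(\varepsilon^{-q}\Lambda\big)^{d/(d+p)}\le n_p(\gamma,\varepsilon,\delta)\le C\,\gamma^d\big(\varepsilon^{-q}\Lambda\big)^{d/(d+p)}.$$

*The upper bound is attained by jittered sampling with equal weights.*

*Proof* For large $\gamma$, the first term in (3.4) dominates the second. Rounding $n$ up to a $d$th power costs at most a factor $2^d$. This gives the upper bound.

For the lower bound, note that $1-e^{-\sqrt{\gamma\delta}}\ge1-e^{-2\delta}>\delta$ when $\gamma\ge2$. If (1.2) holds for the functions in Theorem 4.2(i), then

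$$\|f_+\|_p^p\le\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon.$$

This is impossible for $\theta=(5\varepsilon/c_0)^p$. Hence, for every $p\ge1$,

$$n_p(\gamma,\varepsilon,\delta)\ge c\,\gamma^d\big(\varepsilon^{-p}\Lambda\big)^{d/(d+p)}.\tag{4.5}$$

This is the required bound if $p\ge2$. It also suffices if $\varepsilon>c_0/2$, since then $\varepsilon^{-p}\asymp\varepsilon^{-2}$. If $p<2$ and $\varepsilon\le c_0/2$, apply Theorem 4.2(ii) with $\theta=(2\varepsilon/c_0)^2$. □

The proof of (4.5) uses only the locations of the points. That bound therefore remains valid when the weights may be chosen after $V$ is revealed. The same example shows that the order in Corollary 3.4 is optimal for fixed $\delta$.

**Corollary 4.4** *Let $K\ge1$, $\gamma\ge\gamma_0(d,p,K)$ and $n\le c\gamma^d(K^{-p}\ln\gamma)^{d/(d+p)}$. For every random choice of $n$ points there is $V\in\mathcal V_\gamma$ such that, with probability at least $1-e^{-\sqrt{\gamma/2}}$, no $K$-stable reconstruction on $V$ exists.*

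*Proof* Apply Theorem 4.2(i) with $\delta=1/2$ and $\theta=C_0K^p/c_0$. It gives

$$\|f_+\|_p^p>\frac{K^p}n\sum_j|f_+(x_j)|^p.$$

Condition (3.6) with $f=0$ and $z=0$ forces $\mathcal R(0)=0$. It is then violated by $f=f_+$ and $z_j=-f_+(x_j)$. □

## 5 Conclusion and future work

For fixed distortion and failure probability, oblivious sampling of the linear spaces in $H_{\gamma,\Omega}$ requires order $\gamma^d(\ln\gamma)^{d/(d+p)}$ points as $\gamma\to\infty$, and jittered sampling achieves this order. The same order governs reconstruction that is stable under arbitrary additive noise.

Two questions remain open here. First, Theorem 4.3 takes $\gamma$ large in terms of $\varepsilon$. We do not claim that the term $\varepsilon^{-p-q}$ in (3.4) is optimal, so the order for very small $\varepsilon$ is undetermined. Second, the lower bounds require the distribution of the points to be independent of $V$. For $p>2$, we do not know whether every $V\in\mathcal V_\gamma$ satisfies (1.2), for fixed $\varepsilon$, with $O(\gamma^d)$ points chosen specifically for that space.

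## References

1. Yang, J., Tao, X.: Random sampling and approximation of signals with bounded derivatives. J. Inequal. Appl. (2019)
2. Bass, R.F., Gröchenig, K.: Random sampling of bandlimited functions. Isr. J. Math. **177**, 1–28 (2010)
3. Führ, H., Xian, J.: Relevant sampling in finitely generated shift-invariant spaces. J. Approx. Theory **240**, 1–15 (2019)
4. Dai, F., Kosov, E., Temlyakov, V.: A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459 (2026)
5. Cohen, A., Davenport, M.A., Leviatan, D.: On the stability and accuracy of least squares approximations. Found. Comput. Math. **13**, 819–834 (2013)
6. Dai, F., Kosov, E., Murasko, N.: Empirical approximation of $L_p$ norms for $p\in(2,\infty)$. arXiv:2611.08896 (2026)
7. Dai, F., Kosov, E.: Empirical approximation of $L_p$ norms for $p\in(0,2)$. arXiv:2611.05930 (2026)
8. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
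9. Bartel, F.: Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities. arXiv:2608.25886 (2026)
10. Shimizu, A., Cheng, X., Musco, C., Weare, J.: Improved active learning via dependent leverage score sampling. In: ICLR (2024). arXiv:2310.04966
11. Nelson, J., Nguyen, H.L.: Lower bounds for oblivious subspace embeddings. In: ICALP (2014)
12. Bakhvalov, N.S.: On the approximate calculation of multiple integrals. J. Complex. **31**, 502–516 (2015); Russian original 1959
13. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280 (1971)
14. Bourgain, J., Lindenstrauss, J., Milman, V.: Approximation of zonoids by zonotopes. Acta Math. **162**, 73–141 (1989)
15. Haviv, I., Regev, O.: The restricted isometry property of subsampled Fourier matrices. In: SODA (2016)
16. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
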